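# Exact Distributed Resource Allocation with Binary Decisions and Integer Data via a Maximal Proximity Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, how much communication is needed to solve a resource allocation problem with binary decisions to global optimality. There are $n$ agents and a fixed number $m$ of resources. The cost is a sum of local costs plus a quadratic mismatch penalty. The data are $B$-bit integers, and an agent contributes at most $\Delta$ units of each resource. On any connected synchronous network of diameter $D$, with distinct identifiers and $O(B)$-bit messages between neighbors, we compute a global minimizer deterministically in $O(DB+\Delta^m\log 2\Delta)$ rounds. Conversely, for $n\ge 2D\ge 6$ there is a network on which every deterministic algorithm needs $\Omega(D+\min\{n,\Delta^m\})$ rounds, and randomization can lower the second term by at most a factor $O(B)$. The upper bound rests on a new proximity inequality for integer programs with $m$ equations. It bounds the coordinatewise maximum of all optimal solutions for nearby right-hand sides at once, and it tolerates inexact costs. It lets the network find $O(\Delta^m\log 2\Delta)$ agents whose switching alone reaches the global optimum for every integer reference within distance $\Delta$ of the given one.

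## 1 Introduction

Many devices that can support a power grid are either on or off. Dispatching them is a binary program in which a very large number of agents share a few resources, such as active and reactive power or the loads in a few time slots. The convex version of this problem can be solved to global optimality by exchanging prices between neighbors. It is natural to ask what the same guarantee costs when decisions are binary, and whether that cost has to grow with the population.

Anderson and Martínez [1] posed the problem for one resource and proposed distributed Hopfield-type dynamics. Their analysis concerns local minimizers of an energy function, and they set global optimality aside because the problem is NP-hard. Decomposition methods [4,11,18,24] scale to large populations. Their guarantees come from convex relaxation and leave a suboptimality or a constraint residual that more iterations do not remove. Cutting planes can be exchanged until the optimum is found [23], but we know of no bound on their communication that is essentially independent of $n$.

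A different line of work studies how far an integer optimum lies from the relaxed one. Balas and Zemel [2] called the variables that remain in doubt the *core*. For $m$ equations with integer coefficients at most $\Delta$, Eisenbrand and Weismantel [10] showed that some optimum differs from the relaxed solution in $O(\Delta^m)$ variables. This does not say which variables. There are $O(\Delta^m)$ possible columns, and each might be used $O(\Delta^m)$ times, so the bound leaves $O(\Delta^{2m})$ candidates.

For one constraint, Chen, Lian, Mao and Zhang [5], Bringmann [3] and Jin [15] obtained much finer proximity bounds from additive combinatorics. Their results come close to what we need when $m=1$. They rely on sorting items by their profit-to-weight ratio, which has no direct analogue for $m\ge2$. Recently, Chen, Mao and Zhang used additive structure to give fast sequential algorithms for bounded integer programs with any fixed number of constraints, including a running time of almost $\Delta^{2m}$ [6,7,8]. Those works address computation with all data in one place, and we do not use them.

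This paper makes three contributions, all for integer data and fixed $m$. First, we prove a maximal proximity inequality (Theorem 1). Only $O(\Delta^m/R)$ columns are used $R$ or more times by any optimal solution, counted over all nearby right-hand sides together. This remains true when the costs of heavily used columns are known only up to a small relative error. Second, we turn the inequality into a one-hop algorithm that returns a global minimizer in $O(DB+\Delta^m\log 2\Delta)$ rounds (Theorem 2). The population size enters only through the diameter and the word length. Third, we show that the terms $D$ and $\Delta^m$ are both necessary when $n\ge\Delta^m$ (Theorem 3). To our knowledge, these are the first bounds on the communication complexity of exact allocation with several resources that match up to logarithmic factors.

## 2 Preliminaries

The number $m\ge1$ is fixed, and constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on it. We write $\|\cdot\|$ for the Euclidean norm and $\mathbf e_1$ for the first unit vector. For subsets of an abelian group, $X+Y$ and $X-Y$ are the sets of sums and differences, and $jX$ is the set of sums of $j$ elements of $X$, with repetition allowed.

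We use two classical results. The first follows by applying the zero-sum statement of [13] to the vectors minus their mean.

**Lemma 1** ***(Steinitz [13]).*** *Any finite list of vectors in $\mathbb R^m$ with $\|\cdot\|_\infty\le\Delta$ can be ordered so that every partial sum is within $\|\cdot\|_\infty$-distance $2m\Delta$ of the segment joining $0$ to the total sum.*

**Lemma 2** ***(Kneser, see [22]).*** *Let $X,Y$ be nonempty subsets of a finite abelian group, and let $K=\{h: h+X+Y=X+Y\}$. Then $|X+Y|\ge|X+K|+|Y+K|-|K|$.*

The next two lemmas are standard. Their proofs, like all others in this paper, are in the Appendix.

**Lemma 3** ***(Rounding).*** *Given finitely many reals $\xi_j$ and vectors $v_j\in\mathbb R^m$ with $\|v_j\|_\infty\le\Delta$, there are integers $k_j\in\{\lfloor\xi_j\rfloor,\lceil\xi_j\rceil\}$ with $\|\sum_j(k_j-\xi_j)v_j\|_\infty\le m\Delta$.*

Our communication model is the usual one with limited bandwidth [20]. The parameter $B$ is the word length of the data, defined in Section 3.

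**Assumption 1** ***(Network).*** The $n\ge2$ agents are the nodes of a connected undirected graph of diameter $D$ and have distinct $O(B)$-bit identifiers. In each synchronous round, an agent may send $O(B)$ bits to each neighbor.

**Lemma 4** ***(Pipelined Aggregation).*** *Under Assumption 1, each of the following tasks takes $O(D+K)$ rounds.*

1. *All agents learn the coordinatewise sum of their vectors of $K$ numbers with $O(B)$ bits each.*
2. *The agents form classes, each ordered by $O(B)$-bit keys. Given commonly known numbers $K_a$ with sum $K$, all agents learn the first $K_a$ keys of each class $a$, or all its keys if it has fewer.*
3. *Given commonly known quotas for $K$ classes, none exceeding the size of its class, exactly that many agents of each class are marked.*

## 3 Problem Statement and Dual Problem

Agent $i$ has a decision $x_i\in\{0,1\}$, an incremental cost $c_i$ and a rating $p_i\in\mathbb R^m$. Costs and ratings may have either sign. Given a reference $P_{\mathrm r}\in\mathbb R^m$ and a weight $\gamma>0$, the problem is

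$$
\mathcal P1:\qquad \min_{x\in\{0,1\}^n}\ f(x)=\sum_i c_ix_i+\frac\gamma2\Big\|\sum_i p_ix_i-P_{\mathrm r}\Big\|^2 .
$$

For $m=1$ this is the problem of [1], up to an additive constant. An algorithm solves $\mathcal P1$ if each agent outputs its own entry of one common global minimizer.

**Assumption 2** ***(Integer Data).*** The numbers $c_i,\gamma,\Delta,B$ and the entries of $p_i$ and $P_{\mathrm r}$ are integers, with $\gamma,\Delta\ge1$ and $\|p_i\|_\infty\le\Delta$. Each of $n\Delta$, $|c_i|$, $\gamma$ and $\|P_{\mathrm r}\|_\infty$ is at most $2^B$. Agent $i$ knows $(c_i,p_i)$, and all agents know $\Delta,B,\gamma,P_{\mathrm r}$.

We first remove the part of the problem that prices can handle. Put $\theta=2^{-B-3}$. For a price $\lambda\in\mathbb R^m$, let $\pi_i(\lambda)=c_i+\lambda^\top p_i$. Relaxing $x$ to $[0,1]^n$ and adding $\theta\|x\|^2/2$ to the cost gives the dual problem

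$$
\mathcal D1:\qquad \min_{\lambda\in\mathbb R^m}\ \varphi(\lambda)=\frac{\|\lambda\|^2}{2\gamma}+\lambda^\top P_{\mathrm r}+\sum_i\max_{0\le\xi\le1}\Big(-\pi_i(\lambda)\xi-\frac\theta2\xi^2\Big).
$$

The inner maximizer $x_i(\lambda)=\min\{1,\max\{0,-\pi_i(\lambda)/\theta\}\}$ is the output of a saturating neuron with gain $1/\theta$. Rounding these outputs at a nearly optimal price gives a starting allocation.

**Lemma 5** ***(Base Allocation).*** *Under Assumptions 1 and 2, in $O(DB+\Delta^m)$ rounds the agents can compute a common price $\lambda$ with dyadic $O(B)$-bit entries, decisions $x_i^0\in\{0,1\}$, and the common vector $t=P_{\mathrm r}+\lambda/\gamma-\sum_ip_ix_i^0$, such that*

$$
\|t\|_\infty\le(m+1)\Delta,\qquad r_i:=(1-2x_i^0)\,\pi_i(\lambda)+2\theta\ \ge\ \theta\quad\text{for all } i .
$$

Let $z_i=1$ indicate that agent $i$ switches away from $x^0_i$. The switch costs $r_i>0$ and changes the total output by $a_i=(1-2x_i^0)p_i$. We treat at once all references in the window

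$$
\mathcal W=\{P\in\mathbb Z^m:\|P-P_{\mathrm r}\|_\infty\le\Delta\}.
$$

For $P\in\mathcal W$, consider

$$
\mathcal P2:\qquad\min_{z\in\{0,1\}^n}\ F(z)=\sum_ir_iz_i+\frac\gamma2\Big\|\sum_ia_iz_i-t-(P-P_{\mathrm r})\Big\|^2 .
$$

The following constants are used throughout:

$$
\beta=6m^2,\qquad \mathcal T=\{s\in\mathbb Z^m:\|s\|_\infty\le\beta\Delta\},\qquad N=\big(2(\beta+3m+1)\Delta+1\big)^m=O(\Delta^m).
$$

**Lemma 6** ***(Reduction of $\mathcal P1$ to $\mathcal P2$).*** *Let $P\in\mathcal W$ and let $z$ minimize $\mathcal P2$. Then $x_i=x_i^0+(1-2x_i^0)z_i$ is a global minimizer of $\mathcal P1$ with reference $P$, and $\sum_ia_iz_i\in\mathcal T$.*

## 4 Centralized Structure of the Optimal Allocations

This section contains the main structural result and does not involve the network. Agents with the same $a_i$ differ only in cost, so it suffices to know how many of each kind switch.

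Let $\mathcal A=\{a\in\mathbb Z^m:0<\|a\|_\infty\le\Delta\}$ be the set of *types*. For $k\in\mathbb Z^{\mathcal A}$, write $Ak=\sum_ak_aa$.

**Definition 1** ***(Cost Profile).*** A *profile* $g$ assigns to each type $a$ a finite, possibly empty, nondecreasing list of positive numbers. For $j\ge0$, let $g_a(j)$ be the sum of the first $j$ numbers, or $\infty$ if there are fewer than $j$. Set

$$
g(k)=\sum_ag_a(k_a),\qquad V(s)=\min\{g(k):k\in\mathbb Z_{\ge0}^{\mathcal A},\ Ak=s\}.
$$

A vector $k\in\mathbb Z_{\ge0}^{\mathcal A}$ is *efficient* if $Ak\in\mathcal T$ and $g(k)=V(Ak)<\infty$.

We extend each $g_a$ to real arguments by linear interpolation. It is convex and nondecreasing, with $g_a(0)=0$. The *true profile* lists, for each type $a$, the costs $r_i$ of the agents with $a_i=a$. The argument of Eisenbrand and Weismantel gives the following bound.

**Lemma 7** ***(Proximity of One Solution [10]).*** *Every efficient $k$ satisfies $\|k\|_1<N$.*

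Hence one efficient vector has at most $N/R$ coordinates of size $R$ or more. A priori, these coordinates could move anywhere when the right-hand side or the costs change. We show that they cannot. For an integer $R\ge1$, define the cost of the heavily used types,

$$
h_R(k)=\sum_{a:\,k_a\ge R}g_a(k_a),
$$

and the sets

$$
\begin{aligned}
\mathcal K_R(g)&=\Big\{k\in\mathbb Z_{\ge0}^{\mathcal A}: Ak\in\mathcal T,\ g(k)<\infty,\ g(k)<V(Ak)+\tfrac18h_R(k)\Big\},\\
S_R(g)&=\{a\in\mathcal A: k_a\ge R\text{ for some }k\in\mathcal K_R(g)\}.
\end{aligned}
$$

The set $\mathcal K_R(g)$ contains every efficient vector with a coordinate at least $R$. It also contains every vector with $Ak\in\mathcal T$ whose excess cost is less than one eighth of what it spends on heavily used types.

**Theorem 1** ***(Maximal Proximity Inequality).*** *For every profile $g$ and every integer $R\ge1$,*

$$
|S_R(g)|\le 1024\,m^3\,\frac NR .
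$$

Summing over $1\le R<N$ and using Lemma 7 gives the following.

**Corollary 1** ***(Envelope of the Optimal Solutions).*** *For every profile,*

$$
\sum_{a\in\mathcal A}\max\{k_a:k\text{ efficient}\}\le1024\,m^3N(1+\ln N)=O(\Delta^m\log2\Delta).
$$

The proof of Theorem 1 recombines several solutions rather than improving a single one. If $S_R(g)$ were large, short sums of its elements would correct the rounding errors made when a solution is halved. These corrections may, however, require *removing* copies of certain basis types, which a given solution need not contain. We therefore take one solution for each basis type, and one for the most expensive type, and replace each of them by roughly half of their common average. Every new solution then contains every basis type, each keeps its own right-hand side exactly, and their total cost falls.

Two lemmas carry this out. In both, $S\subseteq\mathcal A$ is nonempty and $\rho=N/|S|\ge1$. The first combines Lemma 1 with the disjoint translates of Ruzsa's covering argument [22].

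**Lemma 8** ***(Halving).*** *Let $y\in\mathbb Z^{\mathcal A}$ satisfy $\|Ay\|_\infty\le2\beta\Delta$. There is $d\in\mathbb Z^{\mathcal A}$ such that each $d_a$ lies between $0$ and $y_a$, each $|d_a-y_a/2|\le\rho$, and $Ad$ is a sum of at most $\rho$ elements of $S-S$.*

The second uses Gomory's passage to a finite quotient group [12] and Olson's growth bound for sumsets [19], which we derive from Lemma 2.

**Lemma 9** ***(Correction).*** *There is a set $W\subseteq S$ with $|W|\le m$ and the following property. If $v$ is a sum of at most $\rho$ elements of $S-S$, then $v=A\kappa$ for some $\kappa\in\mathbb Z^{\mathcal A}$ that is supported on $S$, is nonnegative outside $W$, and has $\|\kappa\|_1\le8m\rho$.*

## 5 Distributed Algorithm

Corollary 1 says that few agents matter, but the network still has to find them. The tolerance in the definition of $\mathcal K_R$ makes this possible. The agents first share a coarse histogram of their costs. They then ask for exact costs only where Theorem 1 says that these could matter.

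Order the agents of each type by $(r_i,\text{identifier})$. Let $\hat r_i$ be the least number of the form $\theta(9/8)^j$, with $j\in\mathbb Z_{\ge0}$, that is at least $r_i$. Only $O(B)$ values of $j$ occur, and

$$
0\le\hat r_i-r_i<\hat r_i/9. \tag{1}
$$

The algorithm maintains a set $\mathcal R$ of *disclosed* agents, which is an initial segment of each type. We call $\mathcal R$ the *reserve*. The *model profile* $\hat g$ lists the first $N$ agents of each type, or all of them if there are fewer. It uses the cost $r_i$ for disclosed agents and $\hat r_i$ for the others. Each list is nondecreasing, so $\hat g$ is a profile, and $\hat g\ge g$ for the true profile $g$.

**Algorithm 1: Exact Allocation by Selective Disclosure**

1. Compute $\lambda$, $x^0$ and $t$ as in Lemma 5. Set $\mathcal R\gets\emptyset$.
2. For each type $a$ and each level $j$, all agents learn the number of agents with $a_i=a$ and $\hat r_i=\theta(9/8)^j$, capped at $N$.
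3. For $R=1,2,4,\dots$, while $R<N$:
   - Every agent forms $\hat g$ and computes $S_R(\hat g)$.
   - For each $a\in S_R(\hat g)$, the first $2R$ agents of type $a$ (or all, if fewer) join $\mathcal R$. All agents learn their types, costs $r_i$ and identifiers.
4. Every agent solves $\mathcal P2$ with $P=P_{\mathrm r}$ and with $z_i=0$ for $i\notin\mathcal R$, using a common rule to break ties. Agent $i$ outputs $x_i^0+(1-2x_i^0)z_i$.

**Lemma 10** ***(Sufficiency of the Reserve).*** *After Step 3, $|\mathcal R|\le2048\,m^3N\lceil\log_2N\rceil$. Moreover, if $k$ is efficient for the true profile, then $\mathcal R$ contains the first $k_a$ agents of every type $a$.*

**Theorem 2** ***(Global Optimality in Few Rounds).*** *Under Assumptions 1 and 2, Algorithm 1 is deterministic and returns a global minimizer of $\mathcal P1$ after*

$$
O(DB+\Delta^m\log2\Delta)
$$

*rounds. Apart from processing its messages, each agent performs $(2\Delta)^{O(m^2)}B^{O(1)}$ operations.*

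*The reserve has $O(\Delta^m\log2\Delta)$ agents. For every $P\in\mathcal W$, some global minimizer of $\mathcal P1$ with reference $P$ agrees with $x^0$ outside the reserve. Once the agents know $P$, they can compute such a minimizer with no further communication.*

The last statement is relevant to frequency regulation. While the reference stays in $\mathcal W$, it can be tracked optimally by switching only a fixed set of devices, whose size is bounded independently of $n$. When $n$ is small, one may instead disclose all agents in $O(D+n)$ rounds.

**Remark 1** ***(Hard Constraints).*** The weight $\gamma$ affects the bound only through $B$. With $\gamma>2\sum_i|c_i|$, a minimizer of $\mathcal P1$ solves $\min\{c^\top x:\sum_ip_ix_i=P_{\mathrm r},\ x\in\{0,1\}^n\}$ whenever that program is feasible. Inequalities are converted to equations by adding $2^{B+1}$ slack agents per resource, with zero cost and unit rating, all simulated by one node. The word length remains $O(B)$. Thus the round bound of Theorem 2 holds for binary linear programs with $m$ coupling constraints and data as in Assumption 2.

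**Remark 2** ***(Real Ratings).*** Real ratings with $\|p_i\|_\infty\le1$ can be rounded to a grid of step $\delta$ and rescaled, which gives $\Delta=O(1/\delta)$. Theorem 2 then solves the rounded problem exactly. We do not claim that the result is nearly optimal for the unrounded ratings, since rounding errors can accumulate over many switches.

## 6 Lower Bounds

We now show that the two terms in Theorem 2 cannot be removed. The proof uses the standard simulation of a network by two parties across a cut [9]. It places no limit on local computation and allows the agents to know the graph.

**Theorem 3** ***(Necessary Communication).*** *Let $n\ge2D\ge6$, $\Delta\ge1$ and $2^B\ge n\Delta$. There is a graph with $n$ nodes and diameter $D$ on which the following hold under Assumptions 1 and 2.*

1. *Every deterministic algorithm that solves $\mathcal P1$ needs $\Omega(D+\min\{n,\Delta^m\})$ rounds in the worst case.*
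2. *Every randomized algorithm that solves each instance with probability at least $2/3$ needs $\Omega(D+\min\{n,\Delta^m\}/B)$ rounds in the worst case.*

For $n\ge\Delta^m$, the deterministic bounds differ by a factor $B$ in the diameter term and a factor $\log2\Delta$ in the other term.

## 7 Conclusion

For integer data and a fixed number of resources, binary allocation can be solved to global optimality in a number of rounds governed by the network diameter and the number of possible ratings. The bound is optimal up to a factor $O(B)$ for deterministic algorithms. The reason is structural: all optimal solutions near a relaxed solution draw on one small reserve of agents, and coarse cost information is enough to locate it.

The constants have not been optimized, and we report no numerical experiments. Three questions remain open here: closing the logarithmic gaps, treating agents with many operating modes, and finding the communication needed for a prescribed additive error when the ratings are real.

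## Appendix

### Proofs of Lemmas and Theorems

**Proof of Lemma 3:** The polytope $\{\zeta:\lfloor\xi_j\rfloor\le\zeta_j\le\lceil\xi_j\rceil,\ \sum_j\zeta_jv_j=\sum_j\xi_jv_j\}$ is nonempty. A vertex has at most $m$ noninteger coordinates. Round those coordinates. ∎

**Proof of Lemma 4:** A root and a breadth-first tree can be found in $O(D)$ rounds [20,21]. Let $D'\le D$ be the depth of the tree.

For task 1, a node at depth $\ell$ sends the $j$th sum over its subtree to its parent in round $D'-\ell+j$. For task 2, arrange the requested positions in one list, class by class, and use the same schedule. The $j$th key of a class in a subtree depends only on the node's own key and the first $j$ keys of that class from each child. In both cases the root pipelines the answers down the tree.

For task 3, compute the class sizes in every subtree by task 1. Then pipeline the quotas downward, with each node dividing its quota among itself and its children. ∎

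**Proof of Lemma 5:** The function $\varphi$ is convex, with

$$
\nabla\varphi(\lambda)=\lambda/\gamma+P_{\mathrm r}-\sum_ip_ix_i(\lambda).
$$

Its gradient has Lipschitz constant at most $\ell=1/\gamma+nm\Delta^2/\theta=2^{O(B)}$, and its minimizer has norm $2^{O(B)}$. In fixed dimension, the ellipsoid method [14] finds a point whose value is within $1/(2\ell)$ of the minimum using $O(B)$ evaluations of $\varphi$ and $\nabla\varphi$, at dyadic points with $O(B)$ bits. Every agent runs the same iteration, and each evaluation takes $O(D)$ rounds by Lemma 4. Since $\|\nabla\varphi\|^2\le2\ell(\varphi-\min\varphi)$, the resulting price satisfies $\|\nabla\varphi(\lambda)\|\le1$.

Set $x_i^0=x_i(\lambda)$ whenever this value is $0$ or $1$, and call the other agents undecided. For each of the $O(\Delta^m)$ ratings $p$, all agents learn the sum $\xi_p$ of $x_i(\lambda)$ over the undecided agents with that rating. They round these sums to integers $k_p$ by Lemma 3. The number $k_p\le\lceil\xi_p\rceil$ does not exceed the number of such agents. Mark $k_p$ of them, give the marked agents $x_i^0=1$, and give the rest $x_i^0=0$. This and the computation of $t$ take $O(D+\Delta^m)$ rounds, and $\|t\|_\infty\le m\Delta+1$.

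If $x_i^0=0$, then $x_i(\lambda)<1$, so $\pi_i(\lambda)>-\theta$. If $x_i^0=1$, then $x_i(\lambda)>0$, so $\pi_i(\lambda)<0$. In both cases $r_i\ge\theta$. ∎

**Proof of Lemma 6:** Let $f$ be the cost with reference $P$. Completing the square gives

$$
f(x)=\sum_i\pi_i(\lambda)x_i+\frac\gamma2\Big\|\sum_ip_ix_i-P-\frac\lambda\gamma\Big\|^2-\lambda^\top P-\frac{\|\lambda\|^2}{2\gamma}.
$$

In terms of $z$, this equals $F(z)-2\theta\|z\|_1$ plus a constant, and $0\le2\theta\|z\|_1\le1/4$. A minimizer of $F$ therefore has cost at most $\min f+1/4$. As $2f$ is integer valued, it minimizes $f$.

Put $t'=t+P-P_{\mathrm r}$, so that $\|t'\|_\infty\le(m+2)\Delta$. From $F(z)\le F(0)$ and $r_i>0$ we get $\|\sum_ia_iz_i-t'\|\le\|t'\|$. Hence $\|\sum_ia_iz_i\|\le2\sqrt m\,(m+2)\Delta\le\beta\Delta$. ∎

**Proof of Lemma 7:** List $k_a$ copies of each $a$ and order them by Lemma 1. All partial sums are integer vectors with $\|\cdot\|_\infty\le(\beta+2m)\Delta$. If $\|k\|_1\ge N$, two partial sums coincide. Deleting the terms between them preserves $Ak$ and strictly lowers the cost, a contradiction. ∎

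**Proof of Lemma 8:** By Lemma 3, there is $d'$ with $d'_a\in\{\lfloor y_a/2\rfloor,\lceil y_a/2\rceil\}$ and $\|Ad'\|_\infty\le(\beta+m)\Delta$. Each $d'_a$ lies between $0$ and $y_a$. List $|d'_a|$ copies of $\operatorname{sign}(d'_a)\,a$ for each $a$, and order these steps by Lemma 1. The partial sums $v_0=0,v_1,\dots,v_L$ satisfy $\|v_i\|_\infty\le(\beta+3m)\Delta$.

We cut the walk into blocks. Put $i_1=0$. Given $i_j$, let $i_j'\in[i_j,L]$ be the largest index with $v_{i_j'}-v_{i_j}\in S-S$. It exists because $0\in S-S$. If $i_j'=L$, stop. Otherwise discard the step from $i_j'$ to $i_j'+1$, and put $i_{j+1}=i_j'+1$.

For $l>j$ we have $i_l>i_j'$, so $v_{i_l}-v_{i_j}\notin S-S$. Thus the translates $v_{i_j}+S$ are pairwise disjoint. They lie among the $N$ integer points with $\|\cdot\|_\infty\le(\beta+3m+1)\Delta$. So there are at most $\rho$ blocks and at most $\rho-1$ discarded steps.

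Let $d$ record the signed counts of the remaining steps. Then $d_a$ lies between $0$ and $d_a'$, and $|d_a-y_a/2|\le\rho-1+\frac12\le\rho$. Finally, $Ad=\sum_j(v_{i_j'}-v_{i_j})$ has the required form. ∎

**Proof of Lemma 9:** Among the bases of the real span of $S$ that are contained in $S$, let $W$ be one whose parallelepiped has maximal volume. By Cramer's rule, every element of $S$ has $W$-coordinates in $[-1,1]$.

Let $\Lambda$ and $\Lambda_W$ be the groups generated by $S$ and $W$, and put $H=\Lambda/\Lambda_W$. Each class has a representative with $W$-coordinates in $[0,1)$, and this is an integer vector with $\|\cdot\|_\infty\le m\Delta$. Therefore

$$
|H|\le(2m\Delta+1)^m\le N/3^m .
$$

Let $Y$ be the image of $S$ in $H$. It contains $0$ and generates $H$. Elements of $S$ in the same class have coordinates in $[-1,1]$ that differ by integers, so a class contains at most $3^m$ of them. It follows that $|Y|\ge|S|/3^m$ and $|H|/|Y|\le\rho$.

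Suppose $X\subseteq H$ is nonempty and $X+Y\ne H$. The subgroup $K$ in Lemma 2 is then proper, so $Y$ meets at least two of its cosets. Hence $|Y+K|-|K|\ge|Y+K|/2\ge|Y|/2$, and $|X+Y|\ge|X|+|Y|/2$. By induction, $jY\ne H$ implies $|jY|\ge1+j|Y|/2$. Consequently $jY=H$ for $j=\lceil2\rho\rceil\le3\rho$.

The given $v$ belongs to $\Lambda$ and has $W$-coordinates of absolute value at most $2\rho$. Choose $s_1,\dots,s_j\in S$ with $v-\sum_ls_l\in\Lambda_W$. This difference has integer $W$-coordinates of absolute value at most $5\rho$. Let $\kappa$ be the count vector of $s_1,\dots,s_j$ plus these coordinates. Then $A\kappa=v$, $\kappa$ is nonnegative outside $W$, and $\|\kappa\|_1\le3\rho+5m\rho\le8m\rho$. ∎

**Proof of Theorem 1:** Suppose the bound fails. Put $S=S_R(g)$ and $\rho=N/|S|$, so that

$$
R>1024\,m^3\rho. \tag{2}
$$

*Step 1: the starting vectors.* Take $W$ from Lemma 9. The value $g_a(R)$ is finite for every $a\in S$. Let $w_0\in S$ maximize it. For each $w\in W\cup\{w_0\}$, choose $k\in\mathcal K_R(g)$ with $k_w\ge R$.

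Let $J$ be the least power of two with $J\ge m+1$, so that $2\le J\le2m$. Repeating vectors if necessary, list the chosen vectors as $k^1,\dots,k^J$. Put

$$
\bar k=\frac1J\sum_jk^j,\qquad h=\sum_jh_R(k^j).
$$

By the choice of $w_0$,

$$
g_a(R)\le g_{w_0}(R)\le h\qquad\text{for all }a\in S. \tag{3}
$$

*Step 2: mixing two vectors.* Let $u,v\in\mathbb Z^{\mathcal A}$ have $Au,Av\in\mathcal T$. Negative entries are allowed. Apply Lemma 8 to $y=v-u$ to obtain $d$. Since $S-S$ is symmetric, Lemma 9 gives corrections $\kappa,\kappa'$ with $A\kappa=-Ad$ and $A\kappa'=Ad$. Define

$$
u'=u+d+\kappa,\qquad v'=v-d+\kappa' .
$$

Then $Au'=Au$ and $Av'=Av$. Both $u'$ and $v'$ are within $\rho+8m\rho\le9m\rho$ of $(u+v)/2$ in every coordinate.

*Step 3: mixing all vectors.* In an initial stage, mix each $k^j$ with $0$ and keep only the first output. Then perform $\log_2J$ further stages. In the $s$th of these, mix the current vectors in pairs, where $j$ and $j'$ are paired if $j-1$ and $j'-1$ differ only in the $s$th binary digit.

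By induction, after the $s$th further stage ($s=0$ being the initial one), each current vector is within $9m(s+1)\rho$, in every coordinate, of half the average of a block of $2^s$ starting vectors. There are $1+\log_2J\le J\le2m$ stages in all. Put $\sigma=18m^2\rho$. By (2), $\sigma\le R/(4J)$. The final vectors $\tilde k^j$ satisfy

$$
A\tilde k^j=Ak^j,\qquad\|\tilde k^j-\bar k/2\|_\infty\le\sigma. \tag{4}
$$

At most $2mJ$ corrections were used, so their $\ell_1$ norms sum to at most $32m^3\rho$.

*Step 4: heavy types.* Call $a$ heavy if $k_a^j\ge R$ for some $j$. Every element of $W$ is heavy. For a heavy type, $\bar k_a\ge R/J\ge4\sigma$, and (4) gives

$$
0\le\tfrac14\bar k_a\le\tilde k^j_a\le\tfrac34\bar k_a .
$$

Since $g_a$ is convex and nondecreasing with $g_a(0)=0$,

$$
\sum_jg_a(\tilde k_a^j)\le\tfrac34J\,g_a(\bar k_a)\le\tfrac34\sum_jg_a(k_a^j).
$$

The total cost of the heavy types therefore falls by at least $h/4$.

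*Step 5: the other types.* Let $a$ not be heavy. Then $a\notin W$, so all corrections are nonnegative in coordinate $a$. Also, $u_a+d_a$ and $v_a-d_a$ lie between $u_a$ and $v_a$ and have the same sum as these two numbers. So coordinate $a$ stays nonnegative throughout. By convexity, the exchange of $d_a$ does not increase $g_a(u_a)+g_a(v_a)$, and discarding the second output in the initial stage does not increase the total either. Only the corrections can raise the cost, and they vanish unless $a\in S$.

Let $a\in S$. By Step 3, coordinate $a$ of every vector produced, before or after its correction, lies in $[0,R/2+\sigma]\subseteq[0,3R/4]$. By convexity and (3), the slope of $g_a$ on this interval is at most

$$
\frac{g_a(R)-g_a(3R/4)}{R/4}\le\frac{4h}R .
$$

By (2), the total cost of the types that are not heavy rises by at most $32m^3\rho\cdot4h/R\le h/8$.

*Step 6: contradiction.* All $\tilde k^j$ are nonnegative integer vectors with $A\tilde k^j=Ak^j$. Hence

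$$
\sum_jV(Ak^j)\le\sum_jg(\tilde k^j)\le\sum_j\Big(g(k^j)-\tfrac18h_R(k^j)\Big)<\sum_jV(Ak^j),
$$

where the last inequality holds because each $k^j\in\mathcal K_R(g)$. This is impossible. ∎

**Proof of Lemma 10:** Step 3 has $\lceil\log_2N\rceil$ passes. By Theorem 1, each discloses at most $2R\,|S_R(\hat g)|\le2048\,m^3N$ agents.

Fix $k$ efficient for the true profile $g$. We claim that before the pass with parameter $R$, the first $k_a$ agents of type $a$ have been disclosed whenever $k_a<R$. This is trivial for $R=1$.

Assume the claim for $R$. If no coordinate of $k$ is at least $R$, it also holds for $2R$. Otherwise, let $\hat V$ and $\hat h_R$ refer to the current model $\hat g$. Lemma 7 gives $k_a<N$ for all $a$, so $\hat g(k)<\infty$. By the claim, $\hat g_a(k_a)=g_a(k_a)$ when $k_a<R$. Applying (1) to the other types gives

$$
\hat g(k)\le g(k)+\tfrac19\hat h_R(k)<V(Ak)+\tfrac18\hat h_R(k)\le\hat V(Ak)+\tfrac18\hat h_R(k).
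$$

Here we used $\hat h_R(k)>0$ and $\hat g\ge g$. Thus $k\in\mathcal K_R(\hat g)$, and every $a$ with $k_a\ge R$ belongs to $S_R(\hat g)$. The pass discloses the first $2R$ agents of those types, which proves the claim for $2R$.

The last pass has $2R\ge N>\|k\|_1$, and the lemma follows. ∎

**Proof of Theorem 2:** *Correctness.* Fix $P\in\mathcal W$ and a minimizer $z$ of $\mathcal P2$. No agent with $a_i=0$ switches, because $r_i>0$. Let $k_a$ count the switching agents of type $a$. By Lemma 6, $Ak\in\mathcal T$. The penalty depends only on $Ak$, so $k$ is efficient, and switching the first $k_a$ agents of each type also minimizes $\mathcal P2$. These agents belong to $\mathcal R$ by Lemma 10.

Restricting $\mathcal P2$ to $\mathcal R$ therefore preserves its optimal value, and Lemma 6 turns any restricted minimizer into a global minimizer of $\mathcal P1$. All data of the restricted problem other than $P$ are known to every agent. This proves correctness and the statements about the reserve.

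*Rounds.* Step 1 takes $O(DB+\Delta^m)$ rounds. Step 2 aggregates $O(\Delta^mB)$ counters, each capped at $N$ and so of $O(\log2\Delta)$ bits. Since $\log_22\Delta\le B$, they can be packed into $O(\Delta^m\log2\Delta)$ messages. Capped addition is associative, so the schedule of Lemma 4 applies and takes $O(D+\Delta^m\log2\Delta)$ rounds. The capped counts and the disclosed costs determine $\hat g$.

Each of the $O(\log2\Delta)$ passes in Step 3 requests $O(N)$ keys and takes $O(D+\Delta^m)$ rounds. Step 4 needs no communication. The total is $O(DB+\Delta^m\log2\Delta)$.

*Local computation.* To decide whether $a\in S_R(\hat g)$, compare, for each $s\in\mathcal T$, the value $\hat V(s)$ with the minimum of $\hat g(k)-\hat h_R(k)/8$ over vectors of finite cost with $Ak=s$ and $k_a\ge R$. Both objectives are separable over types, and every coordinate of $k$ is at most $N$. Dynamic programming over partial sums with $\|\cdot\|_\infty\le|\mathcal A|N\Delta$ solves both problems with $(2\Delta)^{O(m^2)}$ states. The same method applies to Step 4, where partial sums are bounded by $|\mathcal R|\Delta$. All numbers involved have $O(B)$ bits. ∎

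**Proof of Theorem 3:** Join two hubs by a path with $D-2$ edges. Attach the other $n-D+1$ nodes to the hubs as leaves, as evenly as possible. The graph has diameter $D$ and at least $\lfloor n/4\rfloor\ge1$ leaves on each side. Agents not mentioned below have zero cost and zero rating. Note that $B\ge3$.

*The diameter term.* Take $\gamma=4$ and $P_{\mathrm r}=\mathbf e_1$. One left leaf has rating $\mathbf e_1$ and cost $1$. One right leaf has cost $0$ and rating either $\mathbf e_1$ or $0$. In every minimizer, the left leaf is off in the first case and on in the second. In fewer than $D$ rounds its view has the same distribution in both cases. So $D$ rounds are needed, even with randomization. This already proves the theorem for $\Delta<7$.

*The rating term.* Let $\Delta\ge7$, $q=\lfloor\Delta/7\rfloor$ and $M=\min\{q^m,\lfloor n/4\rfloor\}$. Then $M=\Omega(\min\{n,\Delta^m\})$. Choose $U\subseteq\{0,\dots,q-1\}^m$ with $|U|=M$, and put $C=2^{B-2}-1$.

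For each $u\in U$, one left leaf has rating $4q\mathbf e_1+u$ and cost $\alpha_u$, and one right leaf has rating $7q\mathbf e_1-u$ and cost $\omega_u$. The costs lie in $\{0,\dots,C\}$. Set $P_{\mathrm r}=11q\mathbf e_1$ and $\gamma=2^B$. Assumption 2 holds.

The first coordinates of the left ratings lie in $[4q,5q)$, and those of the right ratings lie in $(6q,7q]$. They sum to $11q$ only if exactly one leaf is chosen on each side. The mismatch then vanishes exactly when both leaves have the same index $u$. Any nonzero mismatch costs at least $\gamma/2>2C$. Therefore

$$
\min f=\min_{u\in U}(\alpha_u+\omega_u).
$$

Two parties holding $\alpha$ and $\omega$ can simulate a $\tau$-round algorithm by cutting one edge of the path. They then exchange their partial sums of costs and ratings to learn $\min f$. This uses $O(B(\tau+1))$ bits.

For a deterministic algorithm, consider the inputs $(\alpha,C\mathbf 1-\alpha)$, all of which have optimal value $C$. If $\alpha\ne\alpha'$, then one of the crossed inputs $(\alpha,C\mathbf 1-\alpha')$ and $(\alpha',C\mathbf 1-\alpha)$ has optimal value below $C$. The inputs with a given transcript form a product set, so these $2^{(B-2)M}$ inputs have distinct transcripts. Hence $\tau+1=\Omega(M)$.

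For a randomized algorithm, restrict the costs to $\{0,1\}$. Then $\min f=0$ exactly when the sets $\{u:\alpha_u=0\}$ and $\{u:\omega_u=0\}$ intersect. Deciding this with success probability $2/3$ requires $\Omega(M)$ bits [16,17]. Hence $\tau+1=\Omega(M/B)$.

Combining each bound with $\tau\ge D$ completes the proof. ∎
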